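# How Many Diffusion Coordinates Does a Decoder Need? Worst-Case Bounds for Freely Selected Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoder guarantee for variational diffusion autoencoders assumes that the latent space contains enough Laplace eigenfunctions to chart every part of the data manifold. If $m$ charts cover a $d$-manifold, then $md$ eigenfunctions suffice, and one may hope that a good selection needs far fewer. We show that in the worst case it does not. For every $d\ge4$ we construct closed real-analytic manifolds of bounded geometry and volume at most $V$ on which any immersion or injective map by eigenfunctions needs $\Omega(V)$ coordinates. This order is optimal. No restriction is placed on the frequencies, weights or distortion of the map. For immersions in dimensions 3 and 2 we obtain $\Omega(V/\log V)$ and $\Omega(\sqrt V)$. Both requirements also need unboundedly many coordinates as the metric varies on the fixed manifold $S^5$. In contrast, reconstructing almost every point of a closed real-analytic manifold of bounded geometry takes $(1+o(1))\log_2V$ eigenfunctions in the worst case, for every $d\ge 2$.

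**Keywords:** diffusion maps, manifold learning, latent dimension, Laplace eigenfunctions, lower bounds

## 1 Introduction

Diffusion maps [9] represent a data manifold by eigenfunctions of a diffusion operator. Li, Lindenbaum, Cheng and Cloninger [24] use this representation as the latent space of a generative model, the variational diffusion autoencoder (VDAE). Their aim is a latent space homeomorphic to the data. Their decoder theorem assumes that the latent dimension $D$ is large enough to contain a bi-Lipschitz chart near every point.

They justify this assumption by counting. A theorem of Jones, Maggioni and Schul [18] gives $d$ eigenfunctions that chart any small ball, so $m$ balls need $D\le md$ eigenfunctions. They add that $D$ is far smaller in practice, because different balls tend to use the same eigenfunctions.

It is natural to look for a theorem behind this remark. Whitney's theorem embeds any $d$-manifold by $2d$ smooth functions, and there are infinitely many eigenfunctions to choose from. We show that no analogue of Whitney's theorem holds for all metrics. There are manifolds with $m$ marked points, for arbitrarily large $m$, on which every eigenfunction is critical at all but at most one of those points. Charts at different marked points then share no coordinate.

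The decoder in [24] is judged by its $L^2$ error, which ignores null sets. This suggests a second question: how many eigenfunctions are needed to recover almost every point? For analytic metrics the answer is again unbounded, but it is only logarithmic in the volume.

**Our contributions.** Manifolds are closed, connected and real-analytic. In 1) and 3), curvature and injectivity radius are bounded and the volume is at most $V$.

**1)** For $d\ge4$, the worst-case number of eigenfunctions needed for local charts, or for a homeomorphism, is $\Theta(V)$. Thus $D\le md$ is sharp up to a dimensional constant. For $d=2,3$ we prove polynomial lower bounds for local charts.

**2)** Neither number is bounded in terms of topology: both are unbounded over metrics on $S^5$.

**3)** For every $d\ge2$, the worst-case number needed for almost-everywhere reconstruction is $(1+o(1))\log_2V$.

## 2 Background

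**Diffusion coordinates.** Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, with Laplacian $\Delta\ge0$. As in the theoretical part of [24], we work with the eigenfunctions of $\Delta$, which are those of the heat kernel $K_t$. A *selection of size $D$* is a map
$$\Phi=(\varphi_1,\dots,\varphi_D):M\to\mathbb R^D$$
whose components are real eigenfunctions. Their eigenvalues, their normalizations and the choice of vectors inside each eigenspace are arbitrary. Every truncated heat-kernel diffusion map is a selection.

**Three latent dimensions.** We consider the least size of a selection with each of three properties.

- $D_{\rm loc}(M)$: the map $\Phi$ is an immersion. Equivalently, near each point some $d$ of its components form a bi-Lipschitz chart. This is the hypothesis of [24, Thm 1].
- $D_{\rm inj}(M)$: the map $\Phi$ is injective, and hence a homeomorphism onto its image.
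- $D_{\rm ae}(M)$: the map $\Phi$ is injective on a set of full measure. Equivalently, some Borel decoder $f:\mathbb R^D\to M$ satisfies $f(\Phi(x))=x$ almost everywhere.

**Bounded geometry.** Let $\mathfrak M_d(V)$ be the class of closed connected real-analytic Riemannian $d$-manifolds with
$$|\sec|\le1,\qquad \operatorname{inj}\ge1,\qquad \operatorname{vol}\le V.$$
In this class the number of balls of a fixed small radius needed to cover $M$ is comparable to its volume. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change between occurrences.

## 3 Motivation and related work

Bates [3] and Portegies [28] bound the number of leading eigenfunctions that embed a manifold in terms of dimension, Ricci curvature, injectivity radius and volume. Bates also gives a lower bound linear in the volume, using a long flat torus. That lower bound comes from the ordering of the spectrum: the same torus is embedded by $2d$ well-chosen eigenfunctions.

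Dsilva et al. [11] and Chen and Meilă [7] give algorithms for making such choices. Chen and Meilă raise the possibility that even a selected set must exceed the Whitney dimension $2d$. We know of no published lower bound for arbitrary selections on closed connected manifolds that is unbounded in a fixed dimension. Such a bound must control the entire spectrum exactly, since a very oscillatory eigenfunction, or a very small derivative, is enough to repair a failure of rank or injectivity.

We get this control from symmetry. Uhlenbeck [30] proved that generic metrics have simple spectrum; see [1] for recent results on generic eigenfunctions. Equivariant versions are due to Zelditch [31] and Morozov and Shelukhin [26] for finite groups, Jung and Zelditch [20] for circle bundles, and Cianci, Judge, Lin and Sutton [8] for free torus actions. Lemma 1 below is a variant of these results, proved by the same first-variation method. We need it for non-free actions and analytic metrics.

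The group actions we use are also classical. They are cyclic branched covers, Seifert fibrations, torus actions on four-manifolds [27], and circle actions on $S^5$ of the kind studied by Hamm [14] and Kollár [23]. Our contribution is to choose their stabilizers so that different places require different eigenfunctions, at a small cost in volume. The logarithmic upper bound uses a different argument and assumes no symmetry.

## 4 Method

### 4.1 Giving every eigenfunction a weight

Let a compact abelian Lie group $G$, possibly finite, act on $M$ by isometries. For a character $\chi:G\to S^1$, put
$$\mathcal H_\chi=\{u\in L^2(M;\mathbb C): u(\gamma x)=\chi(\gamma)u(x)\ \text{for all }\gamma\in G\}.$$
These spaces decompose $L^2$ and are preserved by $\Delta$. Call the metric *separated* if the spectra on $\mathcal H_\chi$ and $\mathcal H_{\chi'}$ are disjoint whenever $\chi'\notin\{\chi,\bar\chi\}$.

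For a separated metric, every real eigenfunction has the form $\varphi=\operatorname{Re}u$, where $u$ is an eigenfunction in a single $\mathcal H_\chi$. We call $\chi$ its *weight*. It is defined up to conjugation.

**Lemma 1.** *Let a compact abelian Lie group act smoothly on a closed connected manifold of dimension at least 2. Every smooth invariant metric is a $C^2$ limit of separated invariant metrics that are real-analytic for a compatible analytic structure.*

The proof is in Appendix A.2.

### 4.2 What a stabilizer forces

**Lemma 2.** *Suppose the metric is separated, $\varphi$ has weight $\chi$, and the subgroup $H\le G$ fixes $x$.*

*(a) $\varphi$ is invariant under $\ker\chi$.*

*(b) If $\chi|_H\ne1$, then $\varphi$ vanishes on the orbit $Gx$.*

*(c) Suppose $H$ acts on a plane $E\cong\mathbb C$ in $T_xM$ by a character $\omega$. If $d\varphi_x|_E\neq0$, then $\chi|_H\in\{\omega,\bar\omega\}$.*

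*Proof.* Write $\varphi=\operatorname{Re}u$ with $u\in\mathcal H_\chi$. Part (a) is immediate. For (b), the identity $u(x)=\chi(h)u(x)$ for $h\in H$ gives $u(x)=0$, so $u=0$ on $Gx$. For (c), write $du_x(z)=\alpha z+\beta\bar z$ on $E$. Equivariance gives $\alpha\omega=\alpha\chi$ and $\beta\bar\omega=\beta\chi$ on $H$, and $\alpha,\beta$ are not both zero. ∎

### 4.3 Normalization

Suppose a family of $G$-manifolds has smooth invariant metrics with $|\sec|\le C$ and with all unit balls of volume at least $c$. This holds, for example, if they are glued isometrically from a fixed finite list of compact pieces with product collars.

A small perturbation from Lemma 1 preserves both bounds up to constants. The injectivity radius is then bounded below by fact (F2) of Appendix A.1. After rescaling by a constant, we obtain separated metrics in $\mathfrak M_d(C\operatorname{vol}M)$. It is therefore enough to construct the actions and suitable smooth metrics.

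## 5 Theory

The following theorem is proved in Appendices A.3 and A.4.

**Theorem 1.** *Fix $d\ge2$. For all sufficiently large $V$ there are $M\in\mathfrak M_d(V)$, points $x_1,\dots,x_m\in M$, and subspaces $E_i\subset T_{x_i}M$ such that the differential of each eigenfunction is nonzero on at most one $E_i$. The parameters are:*

| dimension | $\dim E_i$ | number of points |
|---|---|---|
| $d=2$ | 2 | $m\ge c\sqrt V$ |
| $d=3$ | 2 | $m\ge cV/\log V$ |
| $d\ge4$ | 4 | $m\ge cV$ |

*In particular $D_{\rm loc}(M)\ge m\dim E_i$. For $d\ge4$, the same manifold contains $m$ embedded circles of diameter at least $c$, and each eigenfunction is nonconstant on at most one of them. Hence $D_{\rm inj}(M)\ge2m$.*

*Conversely, every $M\in\mathfrak M_d(V)$ is embedded by a selection of size at most $CV$.*

For $d=2$ and $d=4$ the lower bound reads $D\ge md$, so the charts at the marked points have no coordinate in common. For $d\ge4$, a selection of size $D$ collapses at least $m-D$ of the circles to points. The upper bound is the usual covering and truncation argument [18, 3, 28], which we include to track its dependence on $V$.

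The network of [24, Thm 1] has $4DC_{\mathcal M}$ first-layer nodes, where $C_{\mathcal M}$ is the number of charts. For $d\ge4$, a spectral chart contains at most $d/4$ of our marked points. That construction therefore has $\Omega(V^2)$ first-layer nodes on these examples, whichever eigenfunctions it uses.

The topology of these manifolds grows with $V$. The next theorem, proved in Appendix A.5, shows that the obstruction does not require this.

**Theorem 2.** *For every $D$ there is a real-analytic metric on $S^5$ for which no selection of size $D$ is injective and no selection of size $D$ is an immersion.*

The failures found in Theorems 1 and 2 occur on null sets. Our last result, proved in Appendix A.6, determines how much is gained by ignoring such sets.

**Theorem 3.** *Fix $d\ge2$. For all sufficiently large $V$,*
$$\log_2V-\log_2\log_2V-C\ \le\ \max_{M\in\mathfrak M_d(V)}D_{\rm ae}(M)\ \le\ \log_2V+C .$$
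*More precisely, there are $M\in\mathfrak M_d(V)$ and an integer $k\ge\log_2V-\log_2\log_2V-C$ such that every selection $\Phi$ of size $D<k$ and every Borel map $f:\mathbb R^D\to M$ satisfy*
$$\operatorname{vol}\{x:\operatorname{dist}(f(\Phi(x)),x)\ge c\}\ \ge\ (1-2^{D-k})\operatorname{vol}M .$$

The upper bound has two steps. After $d+1$ suitable eigenfunctions have been chosen, every remaining ambiguity of positive measure comes from an isometry of the universal cover. These isometries form a group containing $\pi_1(M)$ with index $O(V)$, and each further eigenfunction can be chosen to at least halve that index.

ReLU networks are dense in $L^2$ of every compactly supported finite measure. So for any embedding of $M\in\mathfrak M_d(V)$ in Euclidean space, $\log_2V+C$ coordinates allow arbitrarily small mean-square reconstruction error. We claim no approximation rate. For $d\geq 4$, this is exponentially fewer coordinates than the hypothesis of [24, Thm 1] can require.

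## 6 Discussion

In dimension at least four, selecting eigenfunctions does not improve the worst-case order of the latent dimension needed for a homeomorphism. For analytic metrics, asking only for almost-everywhere reconstruction lowers that order from $V$ to $\log V$.

Our examples have exact symmetries, so they do not contradict the empirical remark in [24]. The results concern the Laplace–Beltrami operator and not finite-sample kernels. The selection in the upper bound of Theorem 3 may use high frequencies, and its decoder may be discontinuous.

We leave three questions open: (1) are the lower bounds of Theorem 1 sharp for $d=2,3$; (2) is $D_{\rm loc}$ bounded over all metrics on $S^2$; and (3) does the upper bound of Theorem 3 hold for smooth metrics?

## References

1. A. Agrachev, N. Da Ponte, A. Lerario, M. Testa. Flexibility of Laplace–Beltrami eigenfunctions under metric variation. arXiv:2611.03568.
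2. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
3. J. Bates. The embedding dimension of Laplacian eigenfunction maps. Appl. Comput. Harmon. Anal. 37 (2014).
4. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988).
5. G. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.
6. J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J. Differential Geom. 17 (1982).
7. Y.-C. Chen, M. Meilă. Selecting the independent coordinates of manifolds with large aspect ratios. NeurIPS 2019.
8. D. Cianci, C. Judge, S. Lin, C. Sutton. Spectral multiplicity and nodal sets for generic torus-invariant metrics. arXiv:2207.14405.
9. R. Coifman, S. Lafon. Diffusion maps. Appl. Comput. Harmon. Anal. 21 (2006).
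10. H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. Invent. Math. 93 (1988).
11. C. Dsilva, R. Talmon, R. Coifman, I. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study. Appl. Comput. Harmon. Anal. 44 (2018).
12. H. Grauert. On Levi's problem and the imbedding of real-analytic manifolds. Ann. of Math. 68 (1958).
13. H. Hamm. Lokale topologische Eigenschaften komplexer Räume. Math. Ann. 191 (1971).
14. H. Hamm. Exotische Sphären als Umgebungsränder in speziellen komplexen Räumen. Math. Ann. 197 (1972).
15. L. Hörmander. *Linear Partial Differential Operators.* Springer, 1963.
16. S. Illman. Every proper smooth action of a Lie group is equivalent to a real analytic action. Ann. of Math. Stud. 138 (1995).
17. D. Jerison, G. Lebeau. Nodal sets of sums of eigenfunctions. In *Harmonic Analysis and Partial Differential Equations*, Univ. Chicago Press, 1999.
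18. P. Jones, M. Maggioni, R. Schul. Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels. PNAS 105 (2008).
19. J. Jost, H. Karcher. Geometrische Methoden zur Gewinnung von a-priori-Schranken für harmonische Abbildungen. Manuscripta Math. 40 (1982).
20. J. Jung, S. Zelditch. Boundedness of the number of nodal domains for eigenfunctions of generic Kaluza–Klein 3-folds. arXiv:1806.04712.
21. T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.
22. S. Kobayashi, K. Nomizu. *Foundations of Differential Geometry I.* Interscience, 1963.
23. J. Kollár. Circle actions on simply connected 5-manifolds. arXiv:math/0505343.
24. H. Li, O. Lindenbaum, X. Cheng, A. Cloninger. Variational diffusion autoencoders with random walk sampling. ECCV 2020; arXiv:1905.12724.
25. P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. Acta Math. 156 (1986).
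26. E. Morozov, E. Shelukhin. Generic equivariant simplicity of the spectrum of Laplace-type operators with finite symmetry. arXiv:2611.15832.
27. P. Orlik, F. Raymond. Actions of the torus on 4-manifolds I. Trans. Amer. Math. Soc. 152 (1970).
28. J. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. Comm. Pure Appl. Math. 69 (2016).
29. S. Smale. On the structure of 5-manifolds. Ann. of Math. 75 (1962).
30. K. Uhlenbeck. Generic properties of eigenfunctions. Amer. J. Math. 98 (1976).
31. S. Zelditch. On the generic spectrum of a Riemannian cover. Ann. Inst. Fourier 40 (1990).

## A Appendix

### A.1 Results used from the literature

**(F1)** A smooth action of a compact Lie group on a closed manifold is analytic for some compatible analytic structure [16]. A closed analytic manifold embeds analytically in some $\mathbb R^n$ [12].

**(F2)** For closed $d$-manifolds, a bound on $|\sec|$ and a positive lower bound on the volumes of unit balls give a positive lower bound on the injectivity radius [6].

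**(F3)** Suppose $|\sec|\le1$ and $\operatorname{inj}\ge1$. Each point is the centre of a harmonic chart onto a Euclidean ball $B_{3r}$, with $r=r(d)$, in which the metric is uniformly elliptic and bounded in $C^{1,1/2}$ [19]. Interior Schauder estimates then give
$$\|\varphi\|_{C^2(B_r)}\le C(1+\lambda)^C\|\varphi\|_{L^2(B_{2r})}\qquad\text{if }\Delta\varphi=\lambda\varphi.$$
For $0<t\le1$ we also have $K_t(x,x)\le Ct^{-d/2}$ [25] and $\|\nabla e^{-t\Delta}h\|_\infty\le Ct^{-1/2}\|h\|_\infty$ [2, §4.7].

**(F4)** Let $\mathcal E_\Lambda$ be the span of the real eigenfunctions with eigenvalue at most $\Lambda$. For each nonempty open $U\subset M$ there is $A=A(M,U)$ such that [17]
$$\|u\|_{L^2(M)}\le Ae^{A\sqrt\Lambda}\|u\|_{L^2(U)}\qquad(u\in\mathcal E_\Lambda).$$

**(F5)** Fix a homogeneous linear elliptic equation with analytic coefficients on an open set $\Omega$, and a point of $\Omega$. All $L^2$ solutions extend holomorphically to one complex neighbourhood of that point. There they are bounded by a fixed multiple of their $L^2(\Omega)$ norm ([15, §7.5]; see also [10, §7]).

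**(F6)** A semianalytic subset of a compact analytic manifold has finitely many connected components [4, §2].

**(F7)** An isometry between connected open subsets of a complete, simply connected analytic Riemannian manifold extends to a global isometry [22, Ch. VI, §6].

**(F8)** The link of an isolated complete intersection singularity of complex dimension 3 is connected and simply connected [13]. A simply connected smooth homology 5-sphere is diffeomorphic to $S^5$ [29]. If a finite group $H$ acts smoothly on a manifold $Y$ and the prime $q$ does not divide $|H|$, then $H^*(Y/H;\mathbb F_q)\cong H^*(Y;\mathbb F_q)^H$ [5, Ch. III].

### A.2 Proof of Lemma 1

By (F1), assume that the action is analytic and that $M\subset(-\frac12,\frac12)^n$ is an analytic submanifold. Let $\mathcal Y$ be the Banach space of symmetric 2-tensors whose entries are real power series on $\mathbb R^n$ with summable coefficients.

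Restricting to $M$ and averaging over $G$ maps $\mathcal Y$ linearly into the analytic invariant tensors, continuously for every $C^k$ norm. By polynomial approximation, the image is $C^2$-dense in the smooth invariant symmetric tensors. Let $\mathcal Y_+$ be the open subset of $\mathcal Y$ that gives metrics.

Let $\lambda^\chi_j$ be the $j$-th eigenvalue on $\mathcal H_\chi$. By min–max it is continuous on $\mathcal Y_+$. There are countably many characters. By Baire's theorem, it therefore suffices to prove the following: if $\lambda_j^\chi=\lambda_k^{\chi'}$ on a nonempty open set, then $\chi'\in\{\chi,\bar\chi\}$.

Multiplicities are upper semicontinuous. So we may shrink the open set until the multiplicities of both eigenvalues, in their respective spaces, are constant. Fix a metric $g$ in this set and unit eigenfunctions $u\in\mathcal H_\chi$, $v\in\mathcal H_{\chi'}$ for the common eigenvalue $\lambda$. If $\lambda=0$, both characters are trivial, so assume $\lambda>0$.

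Neither eigenvalue splits under perturbation. First-order perturbation theory [21, Ch. VII] then computes its derivative by differentiating the Rayleigh quotient at any unit eigenfunction. In the direction $h$, the derivative of $\lambda^\chi_j$ is $-\int\langle h,T_u\rangle$, where
$$T_u=\operatorname{Re}(du\otimes d\bar u)-\tfrac12\big(|du|^2-\lambda|u|^2\big)g.$$
The same holds for $v$. The invariant tensor $T_u-T_v$ is thus orthogonal to a dense set of invariant tensors, so $T_u=T_v$.

Using $\Delta|u|^2=2\lambda|u|^2-2|du|^2$, we find
$$\operatorname{tr}T_u=\Big(\lambda+\frac{d-2}{4}\Delta\Big)|u|^2.$$
The operator on the right is injective, so $|u|=|v|$. It follows that $|du|=|dv|$, and then that $\operatorname{Re}(du\otimes d\bar u)=\operatorname{Re}(dv\otimes d\bar v)$.

On a ball where $u\neq0$, write $u=|u|e^{i\alpha}$ and $v=|u|e^{i\beta}$. The last identity becomes $d\alpha\otimes d\alpha=d\beta\otimes d\beta$. Either $d\beta=d\alpha$ throughout the ball, or $d\beta=-d\alpha$ on the nonempty open set where $d\beta\ne d\alpha$. Hence $v$ is a constant multiple of $u$ or of $\bar u$ on a smaller ball, and on all of $M$ by analyticity. Thus $\chi'\in\{\chi,\bar\chi\}$. ∎

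### A.3 Proof of the lower bounds in Theorem 1

In each case we construct an action and a smooth metric, and then apply Section 4.3.

**Dimension $d\ge4$.** Let $G=T^2$ and identify its characters with $\mathbb Z^2$. For $a,b\in\mathbb Z^2$, let $G$ act on $\mathbb{CP}^2$ by
$$t\cdot[z_0:z_1:z_2]=[z_0:t^{-a}z_1:t^{b}z_2].$$
The action is linear in the following charts.

| centre | coordinates | characters |
|---|---|---|
| $[1:0:0]$ | $(\overline{z_1/z_0},\ z_2/z_0)$ | $(a,\ b)$ |
| $[0:0:1]$ | $(\overline{z_0/z_2},\ \overline{z_1/z_2})$ | $(b,\ a+b)$ |
| $[0:1:0]$ | $(z_0/z_1,\ z_2/z_1)$ | $(a,\ a+b)$ |

Remove the open balls of radius $1/2$ in the first two charts and call the result $W$. Fix one metric on $W$ that is invariant under all diagonal unitary matrices and is a product with the unit round $S^3$ near each boundary component. The interior of $W$ contains $[0:1:0]$ and the circle
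$$O=\{[1:\zeta:0]:|\zeta|=1\}.$$
For $a\ne0$, this circle is an orbit with stabilizer $\ker a$.

Set $a_1=(1,0)$, $a_2=(0,1)$ and $a_{j+2}=a_j+a_{j+1}$. Consecutive vectors form a basis of $\mathbb Z^2$. The $a_j$ are distinct primitive vectors with nonnegative entries, so no two are proportional.

Take copies $W_1,\dots,W_{3m}$ of $W$, and let $G$ act on $W_j$ with $(a,b)=(a_j,a_{j+1})$. The second boundary of $W_j$ and the first boundary of $W_{j+1}$ both have characters $(a_{j+1},a_{j+2})$. Glue them by the identity in the coordinates above. Close the two ends with a fixed rotationally symmetric 4-ball having a product collar. For $d>4$, multiply by a fixed flat $T^{d-4}$ with trivial action, and work in one slice. Only two isometry types of pieces occur, and the volume is at most $Cm$.

Let $x_i$ be the point $[0:1:0]$ of $W_{3i}$, and let $E_i=T_{x_i}W_{3i}$. By Lemma 2(c), an eigenfunction with nonzero differential on $E_i$ has weight $\pm a_{3i}$ or $\pm a_{3i+2}$. These sets of weights are disjoint for different $i$.

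Let $O_j$ be the copy of $O$ in $W_j$. Its diameter is at least $c$. The characters trivial on $\ker a_j$ are the integer multiples of $a_j$. By Lemma 2(a,b), an eigenfunction that is nonconstant on $O_j$ has weight in $\mathbb Za_j\setminus\{0\}$. These sets are also pairwise disjoint. Since one continuous real function cannot be injective on a circle, $D_{\rm inj}\ge2m$. Finally, take $m=\lfloor cV\rfloor$.

**Dimension $d=3$.** Let $G=\mathbb R/\mathbb Z$. Let $\Sigma_m$ be a sphere with $m\ge3$ holes, glued from $m-2$ copies of a fixed pair of pants with product collars and boundary lengths 1. Let $G$ rotate the second factor of $\Sigma_m\times\mathbb R/\mathbb Z$. Each boundary component is the standard torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, on which $G$ translates with velocity $(0,1)$.

Let $A_0(x,y)=(x+y,y)$ and $A_1(x,y)=(x,x+y)$. For $e=0,1$, fix a translation-invariant metric on $\mathbb T\times[0,1]$ with product collars. Choose it to induce the standard metric at the first end and its pullback by $A_e$ at the second. Then $A_e$ glues the second end isometrically to a standard torus, and changes the velocity from $w$ to $A_ew$.

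A chain of $n+2$ such cylinders realizes any velocity
$$(b,a)=A_1UA_0(0,1)=A_1U(1,1),$$
where $U$ is a word of length $n$ in $A_0,A_1$. We have $0<b<a$. The $2^n$ velocities are distinct, because $A_0$ and $A_1$ are injective and have disjoint images on positive vectors.

By induction, the smaller and larger entries of $U(1,1)$ are at most the Fibonacci numbers $F_{n+1}$ and $F_{n+2}$. Hence $a\le F_{n+3}\le(5/3)^{n+2}$. Choose $n=O(\log m)$ with $2^n(3/5)^{n+2}\ge2m$. Some value of $a$ then occurs with at least $2m$ values of $b$. Among these, choose $b_1,\dots,b_m$ with $b_i\not\equiv\pm b_j\pmod a$ for $i\ne j$.

Attach the chain for $(b_i,a)$ to the $i$-th boundary. Close it with a solid torus $D^2\times\mathbb R/\mathbb Z$, carrying a fixed $T^2$-invariant metric with a standard product collar. The action extends by
$$t\cdot(z,y)=(e^{2\pi \mathrm i b_it}z,\ y+at).$$
The list of pieces is fixed, and the volume is at most $Cm\log m$.

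Let $x_i$ lie on the core of the $i$-th solid torus, and let $E_i$ be tangent to the disc there. The element $1/a\in G$ fixes $x_i$ and rotates $E_i$ by $2\pi b_i/a$. By Lemma 2(c), an eigenfunction of weight $k\in\mathbb Z$ has nonzero differential on $E_i$ only if $k\equiv\pm b_i\pmod a$. This holds for at most one $i$. Take $m=\lfloor cV/\log V\rfloor$.

**Dimension $d=2$.** Let $p=2m+1\ge23$ be prime. Since $1+\dots+(p-1)\equiv0\pmod p$, the surface $\Sigma_{p-1}$ has a connected cover with deck group $G=\mathbb Z/p$ and monodromy $e$ around its $e$-th boundary circle. That circle lifts to a single circle of length $p$. The generator $1\in G$ rotates it by $\pm2\pi e'/p$, where $ee'\equiv1\pmod p$.

Fix a smooth nondecreasing function $\eta_0$ with $\eta_0(s)=s$ for $s\le-1$ and $\eta_0(s)=0$ for $s\ge1$. Define $R\ge2$ by $2\pi\sinh R=p$, and put $\eta(r)=R+\eta_0(r-R)$. Fill each boundary circle with the disc
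$$dr^2+\sinh^2(\eta(r))\,d\theta^2,\qquad0\le r\le R+2,$$
and extend the action by rotations.

This disc has a product collar, and its curvature $-(\eta')^2-\eta''\coth\eta$ is bounded independently of $p$. It is uniformly bi-Lipschitz to the hyperbolic disc of radius $R+2$. So its area is $O(p)$ and its unit balls have area at least $c$. The closed surface has area $O(p^2)$.

For $1\le i\le m$, let $x_i$ be the centre of the disc with $e'=i$, and let $E_i=T_{x_i}M$. By Lemma 2(c), only the weights $\pm i$ allow a nonzero differential at $x_i$. By Bertrand's postulate we can take $p$ comparable to $\sqrt V$. ∎

### A.4 Proof of the upper bound in Theorem 1

We need a form of the chart theorem of [18] whose constants do not depend on the volume.

**Lemma 3.** *There is $\rho=\rho(d)\in(0,1)$ with the following property. If $|\sec|\le1$ and $\operatorname{inj}\ge1$, then for every $x\in M$ some selection of size $d$ is an injective immersion on $B(x,\rho)$.*

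*Proof.* Let $(\varphi_j)$ be a real orthonormal eigenbasis, and use the chart of (F3) at $x$. For a unit vector $e\in\mathbb R^d$, let $f$ be the function $\langle e,\cdot\rangle$ times a fixed cutoff. Then $\partial_ef(x)=1$ and $\|f\|_2+\|\Delta f\|_\infty\le C$. We have
$$e^{-t\Delta}f-f=-\int_0^te^{-s\Delta}\Delta f\,ds.\tag{A.1}$$
By (F3), the gradient of this difference is at most $C\sqrt t$. Fix $t=t(d)$ so that $\partial_ee^{-t\Delta}f(x)\ge1/2$ for every $e$.

Put $w_j=e^{-2t\lambda_j}$ and $N_j=\|\varphi_j\|_{C^2(B_r)}$. Cauchy–Schwarz and (F3), respectively, give
$$\sum_jw_j(\partial_e\varphi_j(x))^2\ge c,\qquad \sum_jw_jN_j^2\le C\int_{B_{2r}}K_t(y,y)\,dy\le C.$$
For a set $J$ of $d$ indices, let $w_J$ and $N_J$ be the corresponding products, and let $\varphi_J=(\varphi_j)_{j\in J}$. The Cauchy–Binet formula gives
$$\sum_Jw_J\det(d\varphi_J(x))^2=\det\Big(\sum_jw_j\,d\varphi_j(x)\otimes d\varphi_j(x)\Big)\ge c,$$
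while $\sum_Jw_JN_J^2\le C$. Hence $|\det d\varphi_J(x)|\ge cN_J>0$ for some $J$.

The map $(\varphi_j/N_j)_{j\in J}$ has $C^2$ norm at most $C$ and Jacobian at least $c$ in absolute value at $x$. The quantitative inverse function theorem finishes the proof. ∎

Cover $M\in\mathfrak M_d(V)$ by at most $CV$ balls of radius $\rho/2$, and take the eigenfunctions of Lemma 3 at their centres. They form an immersion that separates distinct points at distance less than $\rho/2$.

If $\operatorname{dist}(x,x')\ge\rho/2$, choose a bump function $f$ with $f(x)=1$, $f(x')=0$ and $\|f\|_2+\|\Delta f\|_\infty\le C$. By (A.1), for some $t=t(d)$ the values of $e^{-t\Delta}f$ at $x$ and $x'$ differ by at least $1/2$. At any point $y$, the eigenvalues above $\Lambda$ contribute at most
$$e^{-t\Lambda/2}\|f\|_2K_t(y,y)^{1/2}$$
to $e^{-t\Delta}f(y)$. This is less than $1/4$ for some $\Lambda=\Lambda(d)$. So some $\varphi_j$ with $\lambda_j\le\Lambda$ separates $x$ from $x'$.

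There are at most $e^\Lambda\int_MK_1(y,y)\,dy\le CV$ such basis functions. Adding all of them gives an embedding. ∎

### A.5 Proof of Theorem 2

**The action.** Choose $m\ge4$ with $m>2^D$, and distinct primes $p_1,\dots,p_m$ with product $Q$. Let $\Pi\subset\mathbb C^m$ be the space of vectors $(h(1),\dots,h(m))$, where $h$ is a polynomial of degree at most 2. Any three of the coordinates are linear coordinates on $\Pi$. Set
$$X=\{z\in\mathbb C^m:(z_1^{p_1},\dots,z_m^{p_m})\in\Pi\},\qquad L=X\cap S^{2m-1}.$$

A nonzero $z\in X$ has at most two zero entries. Choose three indices that include them. The $m-3$ equations of $X$ express each remaining $z_j^{p_j}$ linearly in the three chosen powers, so their Jacobian has full rank at $z$. Thus $X$ is a complete intersection of dimension 3 that is smooth away from the origin.

The group $\mathbb C^*$ acts on $X$ by $t\cdot z=(t^{Q/p_j}z_j)_j$. The positive reals act transversally to spheres. Hence $X\setminus0\cong L\times\mathbb R$, and $L$ is diffeomorphic to the link of the origin. We take $G=S^1$ acting on $L$. Its subgroup $\mu_j$ of order $p_j$ multiplies $z_j$ by all $p_j$-th roots of unity and fixes the other coordinates.

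**The manifold $L$ is $S^5$.** This is classical (see [14, 23]), and we include a short argument. Fix a prime $q$, and choose $i$ so that $p_j\ne q$ for all $j\ne i$. The group $H=\prod_{j\ne i}\mu_j$ has order prime to $q$. It acts trivially on cohomology, since it lies in the connected group $S^1$.

For two further indices $j,l$, the map $z\mapsto(z_i,z_j^{p_j},z_l^{p_l})$ is a proper surjection $X\to\mathbb C^3$ whose fibres are the $H$-orbits. So $(X\setminus0)/H\cong\mathbb C^3\setminus0$. By (F8), $L$ has the $\mathbb F_q$-cohomology of $S^5$ for every prime $q$, and is therefore an integral homology sphere. By (F8) again, it is simply connected and diffeomorphic to $S^5$.

**The obstruction.** Give $L$ a separated analytic metric. Let $\Phi$ be a selection with weights $k_1,\dots,k_D\in\mathbb Z$, and put
$$I_j=\{s\in\{1,\dots,D\}: p_j\text{ divides }k_s\}.$$
Since $m>2^D$, there are $i\ne j$ with $I_i=I_j$.

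Choose $x\in L$ with $z_i=z_j=0$. The $i$-th complex coordinate axis $E$ is tangent to $L$ at $x$, because $z_i^{p_i}$ and $|z_i|^2$ have zero differential there. The group $\mu_i\mu_j$ fixes $x$. On $E$, the factor $\mu_i$ acts nontrivially and $\mu_j$ acts trivially. By Lemma 2(c), $d\varphi_s|_E\ne0$ would force $s\in I_j\setminus I_i=\emptyset$. So $\Phi$ is not an immersion.

Next choose $y\in L$ with $z_j=0$ and $z_i\neq0$, and let $1\ne\zeta\in\mu_i$. Then $\zeta y\ne y$. If $s\notin I_j$, then $\varphi_s$ vanishes at both points by Lemma 2(b). If $s\in I_j=I_i$, then $\varphi_s(\zeta y)=\varphi_s(y)$ by Lemma 2(a). So $\Phi$ is not injective. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Take a connected $k$-fold cover of a fixed hyperbolic surface of genus 2, and multiply it by a fixed flat $T^{d-2}$. The surface has genus $k+1$, so the product has a connected cover $M$ with deck group $G=(\mathbb Z/2)^k$. The volume of $M$ is $Ck2^k$.

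All these manifolds cover one fixed manifold. So Section 4.3 applies, and distinct points of a $G$-orbit remain at distance at least $2c$. The largest $k$ for which the volume is at most $V$ satisfies $k\ge\log_2V-\log_2\log_2V-C$.

Every character of $G$ takes values in $\{\pm1\}$. By Lemma 2(a), a selection of size $D<k$ is invariant under a subgroup $H$ of order at least $2^{k-D}$. The map $f\circ\Phi$ is constant on each $H$-orbit, so at most one point of the orbit is reconstructed with error less than $c$. The set of such points therefore has pairwise disjoint $H$-translates, and its volume is at most $2^{D-k}\operatorname{vol}M$.

**Upper bound.** We first show that few eigenfunctions can satisfy a common additional equation. The vanishing-order estimate in the proof follows the method of [10, 17].

**Lemma 4.** *Let $M$ be analytic. Let $P$ be a second-order differential operator with real analytic coefficients near $x\in M$, whose principal symbol at $x$ is not zero. Then, with a constant depending on $M$, $x$ and $P$,*
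$$\dim\{u\in\mathcal E_\Lambda:Pu=0\text{ near }x\}=O(\Lambda^{(d-1)/2})\qquad(\Lambda\to\infty).$$

*Proof.* Let $u=\sum c_j\varphi_j\in\mathcal E_\Lambda$ have unit $L^2$ norm. The function $\sum c_j\cosh(s\sqrt{\lambda_j})\varphi_j$ is harmonic on $M\times(-1,1)$, has $L^2$ norm $O(e^{\sqrt\Lambda})$, and equals $u$ at $s=0$. By (F5), in analytic coordinates centred at $x$, the function $u$ extends to a complex ball of fixed radius $r$, where it is $O(e^{\sqrt\Lambda})$.

If $u$ vanishes to order $n$ at $x$, the Schwarz lemma gives $|u|=O(2^{-n}e^{\sqrt\Lambda})$ on the ball of radius $r/2$. By (F4), $n=O(\sqrt\Lambda)$.

Let $\sigma$ be the principal symbol at $x$, and let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$. If $Pu=0$, the leading Taylor term of $u$ lies in the kernel of $\sigma(\partial):\mathcal P_n\to\mathcal P_{n-2}$. This map is onto, because its adjoint for the inner product $\langle f,h\rangle=(f(\partial)h)(0)$ is multiplication by $\sigma$, which is injective. Its kernel therefore has dimension
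$$\dim\mathcal P_n-\dim\mathcal P_{n-2}=O((n+1)^{d-2}).$$
Filter the solution space by vanishing order and sum over $n=O(\sqrt\Lambda)$. ∎

Now let $M\in\mathfrak M_d(V)$, with metric $g$.

*Step 1: the first $d$ coordinates.* By Lemma 3, choose a selection $F$ of size $d$ that is an injective immersion on a ball $B$ of radius $\rho$. Note that $\operatorname{vol}B\ge c$. By analyticity, the set $Z$ where $dF$ is singular is null. Put
$$\mathcal R=\{(x,y)\in(M\setminus Z)^2: x\neq y,\ F(x)=F(y)\}.$$
Near each of its points, $\mathcal R$ is the graph of a local analytic diffeomorphism $\tau$. It is also semianalytic in $M\times M$. By (F6) it has finitely many components $\mathcal R_i$, each a connected analytic $d$-manifold.

Say that $\varphi$ *resolves* $\mathcal R_i$ if $\varphi(x)-\varphi(y)$ is not identically zero on $\mathcal R_i$. Its zero set in $\mathcal R_i$ is then null, and so is the first projection of that set to $M$. A selection that contains $F$ and resolves every component is injective outside $Z$ and finitely many such projections. It remains to find a small selection of this kind.

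*Step 2: one coordinate for all non-isometric components.* Call $\mathcal R_i$ *isometric* if all its local maps $\tau$ are isometries. Otherwise, choose one of these maps and a point $x_i$ where $\tau^*g\ne g$. Then
$$P_i=\Delta_g-\Delta_{\tau^*g}$$
has nonzero principal symbol at $x_i$.

Suppose that an eigenfunction $\varphi$, with eigenvalue $\lambda$, does not resolve $\mathcal R_i$. Then $\varphi=\varphi\circ\tau$ near $x_i$, and
$$\Delta_{\tau^*g}\varphi=(\Delta_g\varphi)\circ\tau=\lambda\varphi=\Delta_g\varphi .$$
So $P_i\varphi=0$ near $x_i$, and this equation does not involve $\lambda$.

By Lemma 4, the eigenspaces in $\mathcal E_\Lambda$ that contain no function resolving $\mathcal R_i$ have total dimension $O(\Lambda^{(d-1)/2})$. By Weyl's law, $\dim\mathcal E_\Lambda$ has order $\Lambda^{d/2}$. There are finitely many components, so some eigenspace has the following property: for each non-isometric $\mathcal R_i$, its non-resolving elements form a proper subspace. A real vector space is not a finite union of proper subspaces. Hence a single eigenfunction $\varphi_*$ resolves all non-isometric components.

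*Step 3: a group of finite index.* Let $\pi:\widetilde M\to M$ be the universal cover, with deck group $\Gamma$. For a set $S$ of eigenfunctions containing the components of $F$, define
$$\Gamma_S=\{\gamma\in\operatorname{Isom}(\widetilde M):\varphi\circ\pi\circ\gamma=\varphi\circ\pi\text{ for all }\varphi\in S\}.$$
This is a group containing $\Gamma$. We claim that
$$[\Gamma_S:\Gamma]\le \operatorname{vol}M/\operatorname{vol}B\le CV.\tag{A.2}$$

Since $\rho<1$, the ball $B$ has an isometric lift $\widetilde B$. Suppose that $\pi(\gamma x)=\pi(\gamma'x')$ with $\gamma,\gamma'\in\Gamma_S$ and $x,x'\in\widetilde B$. Applying $F$ gives $x=x'$. For some $\delta\in\Gamma$, the element $\gamma^{-1}\delta\gamma'$ then fixes $x$. It also preserves $F\circ\pi$, which is injective near $x$. So it is the identity near $x$, and hence everywhere. Thus $\Gamma\gamma=\Gamma\gamma'$.

It follows that the sets $\pi(\gamma\widetilde B)$, one for each coset $\Gamma\gamma$, are disjoint and each have volume $\operatorname{vol}B$. This proves (A.2).

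*Step 4: halving the index.* We use the stabilizer-chain argument familiar from permutation groups. Start with $S$ consisting of $\varphi_*$ and the components of $F$.

If there is $\gamma\in\Gamma_S\setminus\Gamma$, then $\pi\circ\gamma\neq\pi$. Eigenfunctions separate the points of $M$, so some eigenfunction $\varphi$ has $\varphi\circ\pi\circ\gamma\ne\varphi\circ\pi$. Adding it to $S$ replaces $\Gamma_S$ by a proper subgroup that still contains $\Gamma$. This divides the index by at least 2. By (A.2), we reach $\Gamma_S=\Gamma$ after at most $\log_2(CV)$ additions.

Suppose this final $S$ fails to resolve an isometric component, and take $(x,y)$ in that component. There is a local isometry $\tau$ with $\tau(x)=y$ and $\varphi\circ\tau=\varphi$ for all $\varphi\in S$. By (F7), a local lift of $\tau$ extends to an isometry $\gamma$ of $\widetilde M$. By analyticity, $\gamma\in\Gamma_S=\Gamma$. This gives $y=x$, a contradiction.

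So $S$ resolves every component, and
$$D_{\rm ae}(M)\le d+1+\log_2(CV).\qquad∎$$
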